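# A short proof of the accuracy bounds for the logical analysis of data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Anthony's error bounds for the logical analysis of data, which concern classifiers agreeing exactly with an independent random sample. The bound for real weights is obtained from one expectation and one induction, without the VC-dimension, Sauer's inequality or a concentration inequality, and its leading terms are halved.

## 1 Introduction

The logical analysis of data (LAD) [6] explains classified binary observations by combining a few short conjunctions. Anthony [1] bounded the error of such explanations, assuming that the observations are drawn independently from a fixed distribution and that the explanation fits all of them. His bounds for unweighted explanations follow from a union bound. The substantial result is the bound for polynomial threshold functions with real weights, and it is this proof that we simplify.

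The proof in [1] imports three results: the generalisation theorem of Blumer, Ehrenfeucht, Haussler and Warmuth [4], Sauer's inequality [11], and the VC-dimension of a space of threshold functions. The first rests on the double sampling method of Vapnik and Chervonenkis [12]. A tail estimate shows that a bad hypothesis probably makes many mistakes on a second sample, and a random redistribution of the pooled points then bounds the probability of that event. Both steps remain in the concise account in [9, Appendix A]. Csikós and Mustafa [7] present a route for finite set systems that avoids double sampling, but it uses Chernoff's bound and repeated subsampling, and gives larger constants.

We use two short lemmas in place of all this. Suppose that, with probability $p$, a sample of size $m$ fits some hypothesis of error greater than $\epsilon$. Among $m+r$ random points, any prescribed $r$ are then *exactly* the mistakes of some hypothesis with probability at least $p\epsilon^r$. Hence

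$$\binom{m+r}{r}\,p\,\epsilon^r\ \le\ \text{the greatest number of classifications of } m+r \text{ points}.$$

An induction on the number of points bounds the right-hand side. The resulting theorem implies both of Anthony's theorems on real weights, with smaller bounds and no restriction on the number of terms.

The ingredients have precedents. The induction is Schläfli's recursion for the regions of a hyperplane arrangement, as used by Cover [5]. The closest published step to the displayed inequality that we have checked is the 'factorial ghost identity' of Hanneke and Kontorovich [8, Lemma 4.3]. In analysing the support vector machine, they require all the extra points to be mistakes and average over their $\binom{m+r}{r}$ positions. We also recall a closely related double-counting proof of the $\epsilon$-net theorem for finite set systems in Mustafa's book [10], although we have not been able to consult the text. We therefore claim no priority for the counting device. Our contribution is to apply it to all consistent hypotheses at once, as a single expectation with $r=\epsilon m$, and so to obtain a complete short proof of the LAD bounds.

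Anthony [2] later refined his analysis and extended it to imperfect fits and large margins. Those results are not treated here, and our numerical comparisons are with [1].

Sections 2 and 3 fix the function classes and the LAD terminology. Section 4 contains the theorems and their proofs, none of which relies on a cited result.

## 2 Classes of Boolean functions

Write $[n]=\{1,\dots,n\}$, and let $\log$ denote the logarithm to base 2. Boolean functions are maps $\{0,1\}^n\to\{0,1\}$. For a real number $a$, put $\operatorname{sgn}(a)=1$ when $a>0$ and $\operatorname{sgn}(a)=0$ otherwise.

A *term* is a conjunction of literals $u_i$ or $\bar u_i$ on distinct variables. A *$P$-term-$d$-DNF* is a disjunction of at most $P$ terms, each having at most $d$ literals.

For $S\subseteq[n]$, let $x_S=\prod_{i\in S}x_i$. As in [1], $\mathcal P_P(n,d)$ is the class of *polynomial threshold functions*

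$$\operatorname{sgn}\Big(w_0+\sum_{j=1}^{P}w_jx_{S_j}\Big),\tag{1}$$

where the weights are real and $1\le|S_j|\le d$. The *binary-weight* subclass $\mathcal B_P(n,d)$ is obtained by requiring $w_0\in\{0,\dots,P-1\}$ and $w_1,\dots,w_P\in\{-1,0,1\}$.

We need two elementary counts.

**(a)** There are at most $n^d$ sets $S\subseteq[n]$ with $1\le|S|\le d$, since each is the set of entries of some $d$-tuple from $[n]$.

**(b)** For $n\ge2$, the terms with at most $d$ literals, together with the constants 0 and 1, number fewer than $4n^d$. Indeed, $2^i\binom ni\le 2n^i$ terms have exactly $i\ge1$ literals, and $2(1+n+\dots+n^d)<4n^d$.

Only the number of products $x_S$ will matter. The results therefore hold equally when these products are formed from $\pm1$ variables, the other convention used in [1].

## 3 Logical analysis of data

A *data set* $D$ is a list of $m\ge1$ points of $\{0,1\}^n$, each labelled with its value under a *hidden function* $t$. A Boolean function that reproduces all these labels is an *extension* of $D$.

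LAD builds extensions from *patterns*: terms which hold at some data point of one label and at no data point of the other. A disjunction of patterns covering the positive points gives a DNF extension. More generally, one weights the patterns and takes

$$\operatorname{sgn}\Big(w_0+\sum_{j=1}^{P}w_jT_j\Big).\tag{2}$$

Let $\mathcal W_P(n,d)$ be the class of all functions (2) with real weights and terms $T_j$ of at most $d$ literals. It contains $\mathcal P_P(n,d)$, and can be larger because terms may include negated literals. We first treat the classes that appear in the theorems of [1], and then $\mathcal W_P(n,d)$.

## 4 Generalisation from random data

Throughout, $t$ is an arbitrary Boolean function, $\mu$ is an arbitrary distribution on $\{0,1\}^n$, and the $m$ points of $D$ are drawn independently from $\mu$. The *error* of $f$ is

$$\operatorname{er}(f)=\mu\{x:f(x)\ne t(x)\}.$$

Fix $\delta\in(0,1)$. For positive integers $P$ and $d$, put

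$$
\begin{aligned}
K=K(P,d)&=Pd\ln n+(2P+1)\ln2+\ln(P/\delta),\\
L=L(P,d)&=Pd\log n+(P+1)\log m+2P+3+\log(1/\delta).
\end{aligned}
$$

The first theorem combines Theorems 4.1 and 4.3 of [1]. The second is the main result.

**Theorem 4.1** *Let $n\ge2$ and fix $P,d\ge1$. With probability at least $1-\delta$, every extension of $D$ that is a $P$-term-$d$-DNF or belongs to $\mathcal B_P(n,d)$ has error less than $K/m$. With $(K+(d+P)\ln2)/m$ in place of $K/m$, the same holds for all $P,d\ge1$ simultaneously.*

**Theorem 4.2** *Let $n\ge1$. With probability at least $1-\delta$, simultaneously for all $P,d\ge1$, every extension $f\in\mathcal P_P(n,d)$ of $D$ satisfies*

$$\operatorname{er}(f)<\frac{L+d}{m}.$$

In this notation, [1, Theorem 4.2] gives the bound $2L/m$ for fixed $P,d$ and $n\ge2$, and [1, Theorem 4.4] gives $(2L+d+P)/m$ simultaneously in $P$ and $d$. Both assume $P\le2m$. Our Theorem 4.2 implies the latter at once, and the former because $d\le L$ when $n\ge2$.

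Theorem 4.1 is included for completeness. As in [1], its proof is the usual 'Occam' union bound [3], and only the counting differs.

**Proof of Theorem 4.1:** By (b), there are at most $(4n^d)^P$ DNF functions of the given type, since shorter disjunctions can be padded with zeros. By (a), $|\mathcal B_P(n,d)|\le P(2n^d+1)^P$. The two classes together therefore have at most $2P(4n^d)^P=\delta e^K$ members. A function $f$ of error at least $K/m$ extends $D$ with probability $(1-\operatorname{er}(f))^m\le e^{-K}$, and the union bound gives the first assertion. For the second, replace $\delta$ by $\delta2^{-P-d}$ and sum over $P,d\ge1$. □

We turn to real weights. For a class $H$ of Boolean functions, a *classification* of points $y_1,\dots,y_N$ is a vector $(f(y_1),\dots,f(y_N))$ with $f\in H$. Let $\Pi_H(N)$ be the greatest number of classifications of any $N$ points, repetitions being allowed.

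**Lemma 4.3** *Let $r$ be a positive integer, and let $p$ be the probability that $H$ contains an extension of $D$ with error greater than $r/m$. Then $p\le2^{1-r}\,\Pi_H(m+r)$.*

**Proof:** Draw $y_1,\dots,y_{m+r}$ independently from $\mu$. Call $A\subseteq[m+r]$ a *mistake set* if $A=\{i:f(y_i)\ne t(y_i)\}$ for some $f\in H$. There are never more than $\Pi_H(m+r)$ mistake sets.

Fix a set $A$ of size $r$, and look first at the $m$ points indexed outside $A$. With probability $p$, some $f\in H$ of error greater than $r/m$ is correct on all of them. In that case, choose one such $f$ using those points alone. The other $r$ points are independent of this choice, so $f$ is wrong on all of them with conditional probability $\operatorname{er}(f)^r$. Thus $A$ is a mistake set with probability at least $p(r/m)^r$.

Taking the expected number of mistake sets of size $r$, we obtain

$$\Pi_H(m+r)\ \ge\ \binom{m+r}{r}\,p\Big(\frac rm\Big)^r\ \ge\ p\,\frac{r^r}{r!}\ \ge\ p\,2^{r-1}.$$

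The last step holds because $r^r/r!$ equals 1 at $r=1$ and is multiplied by $(1+1/r)^r\ge2$ when $r$ increases by one. □

**Lemma 4.4** *If $V$ is a vector space of real functions on $\{0,1\}^n$ of dimension at most $k$, then the functions $\operatorname{sgn}(g)$, $g\in V$, give at most $(N+1)^k$ classifications of any points $y_1,\dots,y_N$.*

**Proof:** Use induction on $N$, for all $V$ and $k$ at once. The case $N=0$ is trivial. If every $g\in V$ vanishes at $y_N$, the last point does not increase the count. Otherwise $V'=\{g\in V:g(y_N)=0\}$ has dimension at most $k-1$.

Suppose that a classification of $y_1,\dots,y_{N-1}$ continues to $y_N$ in both ways, say through $g$ and $h$ with $g(y_N)>0\ge h(y_N)$. Some convex combination of $g$ and $h$ lies in $V'$. It gives the same classification of $y_1,\dots,y_{N-1}$, because $(0,\infty)$ and $(-\infty,0]$ are convex. By induction, then, there are at most $N^k$ classifications of the first $N-1$ points, and at most $N^{k-1}$ of them continue in both ways. The total is at most $N^k+N^{k-1}\le(N+1)^k$. □

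**Proof of Theorem 4.2:** Fix $P$ and $d$, and let $H=\mathcal P_P(n,d)$. By (a), there are at most $n^{Pd}$ choices of $S_1,\dots,S_P$ in (1). For each choice, the functions $1,x_{S_1},\dots,x_{S_P}$ span a space of dimension at most $P+1$. Lemma 4.4 gives

$$\Pi_H(N)\le n^{Pd}(N+1)^{P+1}.\tag{3}$$

Let $r$ be the largest integer less than $L+d$, so that $r\ge L+d-1\ge1$, and let $p$ be as in Lemma 4.3. If $r\ge m$ then $p=0$, since no error exceeds 1. Otherwise $m+r+1\le2m$, and

$$p\ \le\ 2^{1-r}n^{Pd}(2m)^{P+1}\ \le\ 2^{2-L-d}\,n^{Pd}(2m)^{P+1}\ =\ \delta\,2^{-P-d}.\tag{4}$$

These bounds sum to $\delta$ over $P,d\ge1$. So, with probability at least $1-\delta$, for every $P$ and $d$ each extension in $\mathcal P_P(n,d)$ has error at most $r/m<(L+d)/m$. □

This completes the proof of all four theorems of [1]. The same argument covers weighted patterns with negated literals.

**Theorem 4.5** *Let $n\ge2$. With probability at least $1-\delta$, simultaneously for all $P,d\ge1$, every extension $f\in\mathcal W_P(n,d)$ of $D$ satisfies*

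$$\operatorname{er}(f)<\frac{L+d+2P}{m}\le\frac{2L}{m}.$$

**Proof:** Repeat the preceding proof with (b) in place of (a), and with $L+2P$ in place of $L$. The bound (3) is multiplied by $4^P$ and the factor $2^{2-L-d}$ is divided by $4^P$, so the final bound in (4) is unchanged. The second inequality holds because $d+2P\le Pd\log n+2P\le L$. □

These proofs also bypass two slips in [1], so that the theorems there stand as printed.

- The DNF functions are counted in [1] by placing them inside $\mathcal B_P(n,d)$ in the $\pm1$ convention. This inclusion fails for $P=1$ and $d=2$. A threshold of a single product of $\pm1$ variables is true on none, half or all of the cube, whereas $u_1\wedge u_2$ is true on a quarter. Count (b) makes the inclusion unnecessary.
- Substituting $\delta2^{-P-d}$ for $\delta$ in [1, Theorem 4.2] gives $(2L+2d+2P)/m$, which exceeds the bound stated in [1, Theorem 4.4]. Our Theorem 4.2 yields the stated bound.

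Finally, we illustrate the result for uniform $\mu$, where the error is the proportion of the cube that is misclassified. Take $n=32$, $m=2^{14}$ and $\delta=1/16$. For $P=15$ and $d=5$ we have $L=636$. By Theorem 4.2, with probability at least $15/16$, every extension in $\mathcal P_{15}(32,5)$ agrees with $t$ on more than 96% of the cube. The corresponding guarantee from [1, Theorem 4.4] is a little over 92%.
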